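# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR STATE-CONSTRAINED LINEAR-QUADRATIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Azé's optimality conditions for linear-quadratic control problems in Hilbert spaces with closed convex constraints on the state and the control, under his qualification condition relative to a Banach space $Z$. The Hahn–Banach theorem produces the multiplier as a linear form on $Z$, and Baire's theorem then shows that it is continuous. The proof uses no duality theory, open mapping theorem or penalization. Combined with a classical iteration, its first step also gives Azé's multiplier rule for differentiable non convex problems in Banach spaces under Robinson's condition.

**Key words.** Optimal control, state constraints, Lagrange multipliers, automatic continuity.

**AMS subject classifications.** 49K20, 49K27, 90C48.

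## 1. Introduction

The delicate point in a convex control problem with state constraints is the existence of a continuous multiplier. The main result of D. Azé [2, Theorem 2.1] provides one under a purely algebraic qualification condition. His proof passes through a perturbation function, its Lagrangian, and a duality theorem of Attouch–Brezis type [1] which is quoted from the literature.

Other routes to such multipliers are known. J. Zowe and S. Kurcyusz [12] combine a separation argument with a generalized open mapping theorem (see also [7]). In reflexive spaces one can instead prove that the value function is continuous and take a subgradient, along the lines of R. T. Rockafellar [9, Theorem 18]. M. Bergounioux [3] uses penalization. More recently, Z. Tan [11] obtains approximate multipliers from the augmented Lagrangian method and bounds them by the uniform boundedness principle.

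In this note we construct the multiplier first, with no topology, and check afterwards that it is continuous. Since it is linear, an upper bound on any one ball is enough, and Baire's theorem supplies such a ball at once. The ingredients are classical. Algebraic multipliers, with continuity treated as a separate matter, go back at least to J. M. Borwein [4]. S. Simons [10] derives duality theorems from a Hahn–Banach type theorem and Baire's theorem. The use of closed level sets and category is that of [9]. Our contribution is an arrangement of these ideas which removes the intermediate results; Remark 1 gives the comparison.

Section 2 proves Theorems 2.1 and 2.2 of [2] in full and gives an application. Section 3, which is not needed for the main result, proves the non convex Theorem 3.2 of [2]. These three theorems keep their original numbers.

All spaces are real. We write $B_X$ for the closed unit ball of a normed space $X$, and $X^*$ for its dual. We rely on three textbook facts (see [5]).

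- *Hahn–Banach.* A real-valued sublinear function on a vector space is bounded below by a linear form.
- *Baire.* If a Banach space is a countable union of closed sets, one of them contains a ball.
- *Weak compactness.* A bounded closed convex subset of a Hilbert space is weakly compact.

**Lemma 1.1.** *Let $X$ be a Hilbert space, $Y$ a normed space and $Z$ a Banach space continuously embedded in $Y$. Let $T\in L(X,Y)$, let $\xi\in X^*$, and let $M\subset X$ be a closed convex set containing $0$ such that $Z\subset \mathbb R_+T(M)$. Then $\xi\ge0$ on $M\cap\ker T$ if and only if there exists $q\in Z^*$ such that*

$$q(Tx)\le \xi(x)\quad\text{for all } x\in M \text{ with } Tx\in Z. \tag{1}$$

**Proof.** The "if" part is obvious. Assume that $\xi\geq 0$ on $M\cap\ker T$.

*Step 1: a linear $q$.* The set $P=\mathbb R_+M$ is a convex cone, and $\xi\ge0$ on $P\cap\ker T$. For $z\in Z$ put

$$s(z)=\inf\{\xi(x): x\in P,\ Tx=z\}.$$

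Since $Z\subset T(P)$, we have $s(z)<+\infty$, and there is $x'\in P$ with $Tx'=-z$. Every $x$ in the infimum satisfies $x+x'\in P\cap \ker T$, so $s(z)\ge-\xi(x')>-\infty$. As $P$ is a convex cone, $s$ is sublinear. The Hahn–Banach theorem gives a linear form $q\le s$ on $Z$, and $q$ satisfies (1).

*Step 2: $q$ is continuous.* Put $M_1=M\cap B_X$ and $Z_n=Z\cap T(nM_1)$ for $n\geq1$. Since $M$ is convex and contains $0$, the sets $nM_1$ cover $P$, so the sets $Z_n$ cover $Z$. The set $T(nM_1)$ is weakly compact, hence closed in $Y$, so $Z_n$ is closed in $Z$. By Baire's theorem some $Z_n$ contains a ball $z_0+rB_Z$ with $r>0$. But $q\le s\le n\|\xi\|$ on $Z_n$. Hence $q\le (n\|\xi\|-q(z_0))/r$ on $B_Z$, and $q\in Z^*$. ∎

## 2. Convex problems

### 2.1. The abstract optimality system

The setting is that of [2]. Let $V\subset H\subset V^*$ be Hilbert spaces with continuous dense embeddings. Let $A:V\to V^*$ be the isomorphism associated with a continuous elliptic bilinear form on $V$. Its adjoint $A^*:V\to V^*$ is also an isomorphism.

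Let $\mathcal U$ and $\mathcal H$ be Hilbert spaces, and let $\Lambda_{\mathcal H}:\mathcal H\to\mathcal H^*$ be the Riesz map. The data are $B\in L(\mathcal U,V^*)$, $C\in L(V,\mathcal H)$, $f\in V^*$, $z_d\in\mathcal H$, a symmetric nonnegative operator $N\in L(\mathcal U,\mathcal U)$, and closed convex sets $K\subset V$ and $\mathcal U_{\rm ad}\subset\mathcal U$. The problem is

$$\begin{gathered}\text{minimize}\quad J(y,v)=\tfrac12\|Cy-z_d\|_{\mathcal H}^2+\tfrac12\langle Nv,v\rangle_{\mathcal U}\\ \text{subject to}\quad (y,v)\in K\times\mathcal U_{\rm ad},\quad Ay=f+Bv.\end{gathered}\tag{2}$$

Let $Z$ be a Banach space continuously embedded in $H$, and hence in $V^*$. The qualification condition is

$$Z\subset\mathbb R_+\big(A(K)-f-B(\mathcal U_{\rm ad})\big).\tag{$S_Z$}$$

In [2] it is also assumed that $N$ is positive definite and that $Z$ is dense in $H$. Neither assumption is needed below. Brackets without a subscript denote the duality of $V^*$ with $V$, or of $Z$ with $Z^*$. We set

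$$\mathcal D=\{(y,v)\in K\times\mathcal U_{\rm ad}: Ay-f-Bv\in Z\}.$$

**Theorem 2.1.** *Assume $(S_Z)$. A pair $(\bar y,\bar v)\in K\times\mathcal U_{\rm ad}$ solves (2) if and only if there exist $\bar p\in V$ and $\bar q\in Z^*$ such that*

$$A\bar y=f+B\bar v,\qquad A^*\bar p=C^*\Lambda_{\mathcal H}(C\bar y-z_d),\tag{3}$$

*and, for all $(y,v)\in\mathcal D$,*

$$\langle A(y-\bar y),\bar p\rangle-\langle A(y-\bar y)-B(v-\bar v),\bar q\rangle+\langle N\bar v,v-\bar v\rangle_{\mathcal U}\ge0.\tag{4}$$

*If $Z=H$ and $B\in L(\mathcal U,H)$, then $\bar q$ is identified with an element of $H$, and (4) is equivalent to the two conditions*

$$\begin{aligned}\langle A(y-\bar y),\bar p-\bar q\rangle_H&\ge0&&\text{for all } y\in(\bar y+A^{-1}(H))\cap K,\\ \langle N\bar v+B^*\bar q,v-\bar v\rangle_{\mathcal U}&\ge0&&\text{for all } v\in\mathcal U_{\rm ad}.\end{aligned}\tag{5}$$

**Proof.** Both sides of the equivalence include the state equation, so we assume it. The second equation in (3) then determines $\bar p$. Put $\bar x=(\bar y,\bar v)$ and

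$$X=V\times\mathcal U,\qquad Y=V^*,\qquad M=(K\times\mathcal U_{\rm ad})-\bar x,$$

$$T(\eta,w)=A\eta-Bw,\qquad \xi(\eta,w)=\langle A\eta,\bar p\rangle+\langle N\bar v,w\rangle_{\mathcal U}.$$

By (3), $\langle A\eta,\bar p\rangle=\langle C\bar y-z_d,C\eta\rangle_{\mathcal H}$, so $\xi$ is the derivative of the convex function $J$ at $\bar x$. The admissible set of (2) is the convex set $\bar x+(M\cap\ker T)$. Hence $\bar x$ is optimal if and only if $\xi\ge0$ on $M\cap\ker T$.

Since $T((y,v)-\bar x)=Ay-f-Bv$, condition $(S_Z)$ reads $Z\subset\mathbb R_+T(M)$, and (4) is exactly (1) with $q=\bar q$. Lemma 1.1 gives the equivalence.

If $Z=H$ and $B\in L(\mathcal U,H)$, then $\mathcal D=\big((\bar y+A^{-1}(H))\cap K\big)\times\mathcal U_{\rm ad}$, and the left side of (4) is the sum of the two left sides in (5). Thus (5) implies (4). Taking $v=\bar v$, and then $y=\bar y$, gives the converse. ∎

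The same proof covers constraints which are closed only for the graph norm of $A$.

**Theorem 2.2.** *Instead of assuming that the convex set $K$ is closed in $V$, assume that $A(K)\subset H$ and that $\{(y,Ay):y\in K\}$ is closed in $V\times H$. Then Theorem 2.1 remains true, and the first inequality in (5) ranges over all $y\in K$.*

**Proof.** The space $W=\{y\in V:Ay\in H\}$ is a Hilbert space for the norm $(\|y\|_V^2+\|Ay\|_H^2)^{1/2}$, and $K$ is closed in $W$. Repeat the preceding proof with $X=W\times\mathcal U$, and note that $K\subset\bar y+A^{-1}(H)$. ∎

**Remark 1.** The shortest earlier argument known to us is the one through the value function $\varphi$, in the manner of [9]. It has four steps.

1. Weak compactness shows that the level sets of $\varphi$ are closed.
2. Baire's theorem gives a ball on which $\varphi$ is bounded above.
3. Convexity and the qualification condition move this bound to a neighborhood of $0$, and so give the continuity of $\varphi$ at $0$.
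4. A subgradient is obtained, either by separating the epigraph and excluding a vertical hyperplane, or by applying the Hahn–Banach theorem to the directional derivative.

Lemma 1.1 keeps the idea of the first two steps. The third disappears, because the position of the ball is irrelevant for a linear form. The fourth becomes the analytic Hahn–Banach theorem applied to an explicit sublinear function. In contrast with [12], there is no openness statement and no iteration. In contrast with [3] and [11], there is no sequence of approximate problems and no limit of multipliers.

**Remark 2.** Step 2 uses the closedness of $M$ and the completeness of $Z$, and neither can be omitted.

For the first, take $X=\ell^2\times\mathbb R$, $Y=Z=\ell^2$, $T(z,t)=z$ and $\xi(z,t)=t$. If $M$ is the graph of a discontinuous linear form, then (1) forces $q$ to be that form.

For the second, take $X=M=Y=\ell^2$, $Tx=(x_k/k)_{k\ge1}$, $\xi(x)=\sum x_k/k$, and $Z=T(X)$ with the norm of $Y$. Then (1) forces $q(z)=\sum z_k$, which is unbounded.

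In both cases $M\cap\ker T=\{0\}$ and $Z=T(M)$.

### 2.2. Application to a pointwise state constraint

Weak compactness was used only in $X$, so $Z$ may be neither reflexive nor separable.

**Example 2.1.** Let $\Omega\subset\mathbb R^d$ be bounded and open. Take $V=H_0^1(\Omega)$, $H=\mathcal U=\mathcal H=L^2(\Omega)$, $A=-\Delta+I$ and $f=0$, and let $B$ and $C$ be the inclusions. Let $K=\{y\in V:|y|\le\alpha\text{ a.e.}\}$ with $\alpha>0$, and let $\mathcal U_{\rm ad}$ be a closed convex set containing $0$.

The maximum principle [5, Théorème IX.27] gives $\|A^{-1}z\|_\infty\le\|z\|_\infty$. For $Z=L^\infty(\Omega)$ we therefore have $\alpha B_Z\subset A(K)$, and $(S_Z)$ holds. The solutions of (2) are thus characterized by (3) and (4), with $\bar q\in L^\infty(\Omega)^*$.

## 3. Extension to non convex problems in Banach spaces

Step 1 of Lemma 1.1 uses no topology and remains valid in Banach spaces. Step 2 does not, since weak compactness is lost. We replace it with the iteration of L. M. Graves [6], adapted to convex sets as in [8] and [12]. This iteration also handles the nonlinear constraint. The argument is classical and we claim no novelty for it; it is included so that the non convex theorem of [2] also has a self-contained proof.

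**Lemma 3.1.** *Let $X,Y$ be Banach spaces and let $T\in L(X,Y)$. Let $M\subset X$ be a closed convex set containing $0$ with $\mathbb R_+T(M)=Y$, and put $M_1=M\cap B_X$. There is $\delta>0$ with the following property: if $h:M_1\to Y$ is such that $h-T$ is $\delta/4$-Lipschitz and $\|h(0)\|\le\delta/2$, then $h$ has a zero in $M_1$.*

**Proof.** The sets $nT(M_1)$ cover $Y$. By Baire's theorem the closure of one of them contains a ball $y_0+rB_Y$. Also $-y_0\in mT(M_1)$ for some $m$. By convexity, $\delta B_Y\subset\overline{T(M_1)}$ with $\delta=r/(n+m)$.

Starting from $x_0=0$, we construct points $x_k=\sum_{j=1}^k2^{-j}w_j$ with $w_j\in M_1$ and $\|h(x_k)\|\le2^{-k-1}\delta$. They lie in $M_1$, which is convex and contains $0$. Given $x_k$, choose $w_{k+1}\in M_1$ with $\|2^{k+1}h(x_k)+Tw_{k+1}\|\le\delta/4$. Then

$$\|h(x_{k+1})\|\le\|h(x_k)+2^{-k-1}Tw_{k+1}\|+\tfrac\delta4\|x_{k+1}-x_k\|\le2^{-k-2}\delta.$$

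The sequence $(x_k)$ converges in $M_1$, and the continuous map $h$ vanishes at its limit. ∎

Recall that $F$ is Hadamard differentiable at $\bar x$ if the quotients $t^{-1}(F(\bar x+tu)-F(\bar x))$ converge as $t\downarrow0$, uniformly for $u$ in compact sets, to a continuous linear form $DF(\bar x)u$. A map $G$ is strictly differentiable at $\bar x$, with bounded linear derivative $DG(\bar x)$, if for each $\varepsilon>0$ the map $G-DG(\bar x)$ is $\varepsilon$-Lipschitz near $\bar x$.

**Theorem 3.2.** *Let $X,Y$ be Banach spaces, $U\subset X$ an open set and $\mathcal K\subset U$ a closed convex set. Let $F:U\to\mathbb R$ and $G:U\to Y$, and let $\bar x$ be a local minimizer of $F$ on $\mathcal K\cap G^{-1}(0)$. Assume that $F$ is Hadamard differentiable at $\bar x$, that $G$ is strictly differentiable at $\bar x$, and that*

$$DG(\bar x)\big(\mathbb R_+(\mathcal K-\bar x)\big)=Y.$$

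*Then there exists $\bar q\in Y^*$ such that*

$$\langle DF(\bar x)+\bar q\circ DG(\bar x),x-\bar x\rangle\ge0\quad\text{for all } x\in\mathcal K.$$

**Proof.** We may assume $\bar x=0$. Put $M=\mathcal K$, $T=DG(0)$ and $\xi=DF(0)$, and let $\delta$ be given by Lemma 3.1.

Fix $u\in M\cap\ker T$ and an integer $k\ge1$. For $0<t\le1/2$ and $w\in M_1$, the point $t(u+w/k)$ lies in $M$, so we may define

$$h(w)=\frac kt\,G\big(t(u+w/k)\big).$$

Since $Tu=0$, we have $h(w)-Tw=\frac kt(G-T)\big(t(u+w/k)\big)$. By strict differentiability, for small $t$ the map $h-T$ is $\delta/4$-Lipschitz on $M_1$ and $\|h(0)\|\le\delta/2$. Lemma 3.1 therefore gives $t_k\in(0,1/k]$ and $w_k\in M_1$ such that $t_k(u+w_k/k)\in M\cap G^{-1}(0)$.

As $u+w_k/k\to u$, Hadamard differentiability and local minimality yield

$$\xi(u)=\lim_{k\to\infty}\frac{F\big(t_k(u+w_k/k)\big)-F(0)}{t_k}\ge0.$$

Thus $\xi\ge0$ on $M\cap\ker T$. Step 1 of Lemma 1.1, with $Z=Y$, gives a linear form $q$ on $Y$ such that $q\circ T\le\xi$ on $M$.

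If $\|y\|\le\delta/2$, Lemma 3.1 applied to $h(w)=Tw-y$ shows that $y\in T(M_1)$, whence $q(y)\le\|\xi\|$. So $q$ is continuous, and $\bar q=-q$ has the required property. ∎

## REFERENCES

1. Attouch, H. and Brezis, H. – *Duality for the sum of convex functions in general Banach spaces*, in Aspects of Mathematics and its Applications, North-Holland, Amsterdam, 1986, 125–133.
2. Azé, D. – *Duality for state-constrained optimal control problems governed by partial differential equations*, An. Ştiinţ. Univ. "Al. I. Cuza" Iaşi, Mat., 44 (1998), f. 1.
3. Bergounioux, M. – *A penalization method for optimal control of elliptic problems with state constraints*, SIAM J. Control Optim., 30 (1992), 305–323.
4. Borwein, J. M. – *A Lagrange multiplier theorem and a sandwich theorem for convex relations*, Math. Scand., 48 (1981), 189–204.
5. Brezis, H. – *Analyse fonctionnelle*, Masson, Paris, 1983.
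6. Graves, L. M. – *Some mapping theorems*, Duke Math. J., 17 (1950), 111–114.
7. Robinson, S. M. – *Regularity and stability for convex multivalued functions*, Math. Oper. Res., 1 (1976), 130–143.
8. Robinson, S. M. – *Stability theory for systems of inequalities, Part II: differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), 497–513.
9. Rockafellar, R. T. – *Conjugate duality and optimization*, SIAM, Philadelphia, 1974.
10. Simons, S. – *The asymmetric sandwich theorem*, arXiv:1108.5604.
11. Tan, Z. – *On Lagrange multipliers of constrained optimization in Hilbert spaces*, arXiv:2306.03261.
12. Zowe, J. and Kurcyusz, S. – *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim., 5 (1979), 49–62.
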